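# Counting the Leaves of Large Margin Perceptron Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Margin bounds for perceptron decision trees take the size of the tree as given. We ask how far the margins control the size by themselves. Let the data lie in a ball of radius $R$ in $\mathbb R^n$. We first characterize exactly which shapes and node margins can occur, by an inequality of Kraft type. We then show that the largest number of leaves at margin $\gamma$ and depth $h$ follows Shannon's formula $(1+u^2)^{n/2}$, where $u^2=R^2\lambda/(2\gamma^2n)$ and $\lambda=\ln(h/\min\{n,R^2/4\gamma^2\})$. For large $R/\gamma$ and $1\ll\lambda\ll n$, and away from the trivial limit $2^h$, the formula is correct up to a factor $e+o(1)$ in the margin. Its exponent is asymptotically exact as $u\to0$. With no limit on depth, the number of leaves is at most $(R/(2.4\gamma)+30)^n$ for large $n$, exponentially below the packing number when $R/\gamma$ is large. The last two results also hold for the largest shattered set.

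**Key Words:** Capacity Control, Decision Trees, Margin, Gaussian Channel, Sphere Packing.

**Running Head:** Leaves of Large Margin Trees

## 1 Introduction

A Perceptron Decision Tree (PDT) classifies a point by a sequence of hyperplane tests. Bennett, Cristianini, Shawe-Taylor and Wu [3] bounded its generalization error in terms of the number of nodes and the margins at those nodes. They proposed large margins as a means of capacity control that acts independently of tree size. Later bounds for threshold decision lists [1] and for aggregations of hyperplanes [2] also treat the number of hyperplanes as a free parameter.

Size and margins cannot be chosen independently, however. Every node needs an empty slab through the data that reach it, and a ball has limited room for such slabs. Experiments have found that a bias toward large margins prunes the tree implicitly [17]. In this paper we ask how large a tree can grow if it is never pruned, and only its margins and its depth are constrained.

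The answer has three parts. When the dimension is at least the depth, one inequality decides which shapes and margins are possible, and oblique splits allow nothing that axis-parallel splits do not (Theorem 3.1). When the depth is large but not exponential in the dimension, the tree behaves like a code for a Gaussian channel whose noise variance is of order $\gamma^2/\lambda$. This is our main result (Theorem 4.4). Finally, even at unlimited depth, trees shatter exponentially fewer points than the nearest neighbor rule with the same small margin (Theorem 3.6).

We have not found this question in the learning literature. The closest work there bounds the size of axis-parallel trees on separated data [16]. In geometry, successive cuts can separate a constant fraction of any family of disjoint fat bodies in fixed dimension [19, 4]. Kertész [15] proved that in $\mathbb R^3$ no packing of equal balls separated by successive cuts is denser than the cubic one, and higher dimensions are posed as Problem 7 in [5]. These results do not address depth. The factor $\sqrt{\ln(h/n)}$ is familiar from volume estimates for polytopes with $h$ facets [7, 12]. Other borrowed ideas are credited where they are used.

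## 2 Perceptron Decision Trees with Margins

As in [3], *nodes* are the internal vertices of a binary tree, and its *skeleton* is the tree without tests or labels.

**Definition 2.1** *A PDT has at each node $v$ a unit vector $w_v$ and a threshold $b_v$. It sends $x$ to the child $v1$ if $\langle w_v,x\rangle>b_v$, and to the child $v0$ otherwise. Given a finite sample, the* margin *at $v$ is the minimum of $|\langle w_v,x\rangle-b_v|$ over the sample points reaching $v$. The tree is* reduced *if every leaf is reached by a sample point.*

Top-down growth produces reduced trees. Any tree can be reduced by removing the nodes that do not split their subsample. This neither increases the depth nor decreases a margin.

**Definition 2.2** *Put $\rho=R/(2\gamma)$. Let $N=N(n,\rho,h)$ be the largest number of leaves of a reduced PDT of depth at most $h$, with all margins at least $\gamma$, on a sample contained in a ball of radius $R$ in $\mathbb R^n$. We allow any real $h\ge0$, and $h=\infty$.*

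Except in Theorem 3.1 and the remarks after it, we scale so that $2\gamma=1$ and $R=\rho$. Call a finite set *$h$-separable* if a PDT of depth at most $h$ and margins at least $1/2$ sends its points to distinct leaves. Choosing one point per leaf shows that $N$ is the largest size of an $h$-separable set in a ball of radius $\rho$. Subsets of $h$-separable sets are $h$-separable.

**Examples.**

- The vectors in $\{0,1\}^h$ with exactly $k$ ones are $h$-separable. They lie in a ball of squared radius $k(1-k/h)$.
- Every finite subset of $\mathbb Z^n$ is $\infty$-separable, using axis-parallel splits.

**Lemma 2.3** *For every $r>0$, $N(n,\rho,h)\le(1+\rho/r)^nN(n,r,h)$.*

**Proof:** Choose a point uniformly from the concentric ball of radius $\rho+r$. Each sample point is within distance $r$ of it with probability $(r/(\rho+r))^n$. $\square$

We write $H(p)$ for the binary entropy in nats and $\omega_n$ for the volume of the unit ball. Our bounds use the parameters

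$$d=\min\{n,\rho^2\},\qquad \lambda=\ln\frac hd,\qquad u=\rho\sqrt{\frac{2\lambda}{n}},$$

and the functions

$$G(u)=\tfrac12\ln(1+u^2),\qquad g(u)=\ln(1+u)-\frac{u}{1+u}.$$

Their derivatives are $u/(1+u^2)$ and $u/(1+u)^2$. It follows that

$$G(u/e)\le g(u)\le G(u)\le u^2/2. \tag{1}$$

For the first inequality, note that $g(u)-G(u/e)$ starts at $0$, increases, and then decreases to the limit $0$.

The derivatives also give the following *absorption rule*: an additive error of $o(\min\{1,u^2\})$ in $G(u)$ or $g(u)$ can be replaced by a factor $1+o(1)$ in the argument.

## 3 Theoretical Analysis of Capacity

We begin with the case of unrestricted dimension. Fix a skeleton and a number $\gamma_v>0$ for each node. For a probability distribution $\mu$ on the leaves, let $\mu_v$ be the mass below $v$ and let $p_v=\mu_{v1}/\mu_v$. Define

$$W=\max_\mu\sum_v4\gamma_v^2\,\mu_v\,p_v(1-p_v),$$

where terms with $\mu_v=0$ vanish. Let $W_0,W_1$ be the corresponding quantities for the two subtrees of the root, and let $\gamma$ be the number at the root. Conditioning on the first branch gives

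$$W=\max_{0\le p\le1}\big[(1-p)W_0+pW_1+4\gamma^2p(1-p)\big]=\max\{W_0,W_1\}+\frac{(4\gamma^2-|W_0-W_1|)_+^2}{16\gamma^2}. \tag{2}$$

A leaf has $W=0$, so $W$ can be computed in one bottom-up pass. A recursion of similar form appears in quantum query complexity [8].

**Theorem 3.1** *For a skeleton of depth $h$ the following are equivalent.*

1. *It is the skeleton of a reduced PDT with margin at least $\gamma_v$ at each node $v$, on a sample in a ball of radius $R$ in some Euclidean space.*
2. *$W\le R^2$.*
3. *Statement 1 holds in $\mathbb R^h$ with axis-parallel splits.*

**Proof:** Assume 1. Choose one sample point per leaf and let $X$ be distributed on these points according to $\mu$. Let $m_v$ be the mean of $X$ given that it reaches $v$. Splitting the variance at each node, as in Ward's method [20], gives

$$R^2\ge E\|X-EX\|^2=\sum_v\mu_vp_v(1-p_v)\|m_{v1}-m_{v0}\|^2.$$

The two means lie on opposite sides of a slab of width $2\gamma_v$, so 2 follows.

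To obtain 3 from 2, we construct by induction a sample within distance $\sqrt W$ of the origin. Take such samples for the two subtrees in $\mathbb R^{h-1}$. Let $F(p)$ be the bracket in (2) and let $p$ maximize it. Append the coordinate $-2\gamma p$ to the first sample and $2\gamma(1-p)$ to the second. The root splits on this coordinate with margin $\gamma$. The squared norms in the two samples are at most

$$W_0+4\gamma^2p^2=F(p)-pF'(p),\qquad W_1+4\gamma^2(1-p)^2=F(p)+(1-p)F'(p).$$

At a maximum on $[0,1]$ we have $pF'(p)\ge0$ and $(1-p)F'(p)\le0$, so both are at most $W$. Finally, 3 implies 1. $\square$

For example, a complete tree of depth $h$ can have margin $\gamma$ everywhere exactly when $h\le R^2/\gamma^2$. More generally, when all margins equal $\gamma$, induction in (2) places $W/\gamma^2$ between the rank of the skeleton [10] and four times the rank. Large margins therefore force large trees to be unbalanced.

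If $\mu$ is uniform on $N$ leaves and the depth is at most $h$, then

$$\ln N=\sum_v\mu_vH(p_v),\qquad \sum_v\mu_v\le h. \tag{3}$$

The first statement is the chain rule for entropy. The second sum is the expected depth.

**Corollary 3.2** *Let $k\le h/2$ and $h$ be positive integers, and let $\rho^2=k(1-k/h)$. If $n\ge h$, then*

$$\binom hk\le N(n,\rho,h)\le e^{hH(k/h)}\le(h+1)\binom hk.$$

*The upper bounds hold for every $n$.*

**Proof:** Write $H(p)=\phi(p(1-p))$. Then $\phi(0)=0$ and $\phi'=2\,\mathrm{artanh}(z)/z$ with $z=|1-2p|$, so $\phi$ is increasing and concave. By (3), Jensen's inequality and Theorem 3.1, $\ln N\le h\phi(\rho^2/h)=hH(k/h)$. The last inequality of the statement is standard [9]. The lower bound is the first example of Section 2. $\square$

To bring in the dimension we add noise to a sample point and use the tree to decode it. We quote two facts.

**Theorem 3.3** [9] *(a) If $X$ lies in a ball of radius $\rho$ in $\mathbb R^n$ and $Z$ is an independent standard Gaussian vector, then $I(X;X+\sigma Z)\le nG(\rho/(\sigma\sqrt n))$. (b) If a bit can be guessed from $Y$ with error probability $q$, then its conditional entropy given $Y$ is at most $H(q)$.*

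Decoding with the tree's own hyperplanes would lose a factor 2 in the margin. We avoid this by moving each hyperplane toward its less likely side.

**Lemma 3.4** *Let $\sigma>0$ and $0<\eta<1$. Put $a=e^{-\eta^2/2\sigma^2}$, $b=e^{-(1-\eta)^2/2\sigma^2}$ and $\alpha=\frac a2\log_2\frac{4e}a$. Then*

$$(1-\alpha)\ln N\le nG\Big(\frac{\rho}{\sigma\sqrt n}\Big)+hH(b/2).$$

**Proof:** Let $X$ be uniform on an $h$-separable set of size $N$, and let $Y=X+\sigma Z$. Then $\ln N$ is the sum of $I(X;Y)$ and the conditional entropy of $X$ given $Y$. By the chain rule the latter is $\sum_v\mu_vE_v$, where $E_v$ is the entropy of the branch taken at $v$, given $Y$ and the event that $X$ reaches $v$.

Let $p=\min\{p_v,1-p_v\}$. Translate the hyperplane of $v$ until its distance is $\eta$ from the less likely side and at least $1-\eta$ from the other side. Guess the branch from the side on which $Y$ falls. The two conditional error probabilities are at most $a/2$ and $b/2$. Theorem 3.3(b) and the subadditivity of $H$ give $E_v\le H(pa/2)+H(b/2)$. Since $p\le1/2$,

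$$H(pa/2)\le\frac{pa}2\ln\frac{2e}{pa}\le\alpha\,p\ln\frac1p\le\alpha H(p_v).$$

Now sum using (3) and apply Theorem 3.3(a). $\square$

**Theorem 3.5** *For every $\epsilon>0$ there is $A$ such that $\lambda\ge A$ implies $\ln N\le nG((1+\epsilon)u)$.*

**Proof:** Consider any sequence of parameters with $\lambda\to\infty$. Suppose first that $u\le\lambda^2$. Apply Lemma 3.4 with

$$\eta=\lambda^{-1/4},\qquad \frac{(1-\eta)^2}{2\sigma^2}=\lambda+\sqrt\lambda.$$

Then $\rho/(\sigma\sqrt n)=(1+o(1))u$. Also $a\le e^{-\sqrt\lambda}$, so $\alpha=o(1/\ln\lambda)$, and $hH(b/2)=O(d\lambda e^{-\sqrt\lambda})=o(d)$. We have $d\le n\min\{1,u^2\}$ and $G(2u)=O(\min\{1,u^2\}\ln\lambda)$. Both errors are therefore $o(n\min\{1,u^2\})$, and the absorption rule applies.

If $u>\lambda^2$, put $r=\rho\lambda/u=\sqrt{n\lambda/2}$. Since $\rho^2\ge r^2\ge n$, replacing $\rho$ by $r$ leaves $\lambda$ unchanged and replaces $u$ by $\lambda$. The first case and Lemma 2.3 give

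$$N^{1/n}\le(1+u/\lambda)(1+o(1))\lambda=(1+o(1))u.\qquad\square$$

We now remove the limit on depth. A maximal set of points with mutual distances at least 1 in a ball of radius $\rho$ has at least $\rho^n$ points. The nearest neighbor rule realizes all their labelings, with its decision boundary at distance at least $1/2$ from each point. The next theorem shows that trees fall exponentially short of this once $\rho>180$.

Like Blichfeldt [6], we surround the points with enlarged, overlapping balls. We then use the tree to share out the overlaps. At a very unbalanced node we move the hyperplane so far that it may pass the points of the smaller side, and we show that those points can afford the loss.

**Theorem 3.6** *There is $n_0$ such that, for all $n\ge n_0$ and all $\rho$,*

$$N(n,\rho,\infty)\le\Big(\frac{5\rho}6+30\Big)^n.$$

**Proof:** By Lemma 2.3 it suffices to show that a ball of radius 36 contains no $\infty$-separable set of size $M=30^n$. Suppose that it does. Every subset with at least two points is split by an empty slab of width 1, namely the slab at the last node that all its points reach. Put

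$$r=4/3,\qquad s=\sqrt{1.55},\qquad J=680,\qquad \xi=\sqrt J/n.$$

*A new tree.* We build a tree recursively. Each vertex carries a nonempty subset $S$ and orthonormal vectors $q_1,\dots,q_j$, along each of which $S$ has width at most $1/n$. The root carries the whole set and no vectors. A vertex with $|S|=1$ is a leaf. Otherwise, split $S$ into $S_0$ and $S_1$ by an empty slab of width 1, so that $p=|S_1|/|S|\le1/2$. Let $w$ be the unit normal pointing toward $S_1$.

- If $p\ge e^{-n/200}$, call the node *balanced*. Its test is the middle hyperplane of the slab. Its children carry $S_0$ and $S_1$ with the same vectors.
- Otherwise call the node *unbalanced*. Project $w$ orthogonally to $q_1,\dots,q_j$ and normalize, obtaining $q$. The width condition gives $\langle q,x-x'\rangle\ge1-\sqrt j/n$ for $x\in S_1$ and $x'\in S_0$. The test sends a point $y$ to child 1 when
$$\langle q,y\rangle>\max_{x'\in S_0}\langle q,x'\rangle+\theta,\qquad \theta=\sqrt{r^2-s^2p^{2/n}}.$$
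Child 0 carries $S_0$ with the same vectors. For child 1, cut $S_1$ along $q$ into at most $72n+1$ slices of width $1/n$. Keep only the most populous slice, and append $q$ to the vectors.

Call the edge to child 1 of an unbalanced node *light*. A light edge multiplies the size of the set by less than $e^{-n/200}$. Hence $j\le\lfloor200\ln30\rfloor=J$ throughout, and $q$ is well defined for large $n$. By induction from the leaves, a vertex with $j$ vectors has at least $|S|(72n+1)^{j-J}$ leaves below it. So there are at least $M(72n+1)^{-J}$ leaves in all.

The tests partition $\mathbb R^n$ into cells $C_x$, one for each leaf $\{x\}$. The cell $C_x$ need not contain $x$. We will show that, for large $n$,

$$\mathrm{vol}(C_x\cap B(x,r))\ge\omega_ns^n. \tag{4}$$

These sets are disjoint and lie in a ball of radius $36+r$. So (4) gives $(30s)^n\le(72n+1)^J(112/3)^n$. This is false for large $n$, because $30s>37.34>112/3$.

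*Light edges.* Write $\ell=(2/n)\ln(1/p)$. We claim that

$$(\theta-1)_+^2\le\ell/30. \tag{5}$$

Concavity of the square root gives $\theta-1\le\psi:=1/3-0.58e^{-\ell}$. Consider $\ell/30-\psi^2$ on the range where $\psi\ge0$. It is positive when $\psi=0$, and its derivative in $\ell$ is $1/30-2\psi(1/3-\psi)$. Its only interior local minimum is at $\psi=(1+\sqrt{0.4})/6$, after which it increases. At that point $\ell/30>0.0749$ and $\psi^2<0.0741$. This proves (5).

Let the light edges on the path to the leaf $\{x\}$ have parameters $q_i,\theta_i,\ell_i$, for $i\le j$. The product of their values of $p$ is at least $1/M$, so $\sum_i\ell_i\le2\ln30$. By (5),

$$r^2-\sum_i(\theta_i-1)_+^2\ge\frac{16}9-\frac{\ln30}{15}>1.551.$$

A point $y$ passes all these tests if $\langle q_i,y-x\rangle>(\theta_i-1)_++\xi$ for each $i$. The $q_i$ are orthonormal. So for large $n$ the set of such $y$ in $B(x,r)$ contains the product of a $j$-dimensional cube of side $1/n$ and an $(n-j)$-dimensional ball of radius $\sqrt{1.551}$. Its volume is at least $e^{-o(n)}\omega_n1.551^{n/2}$.

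*Other edges.* A hyperplane at distance at least $t$ from $x$, where $t\le r$, cuts from $B(x,r)$ a cap of volume at most $\omega_n(r^2-t^2)^{n/2}$.

Each balanced node multiplies the size of the set by at most $1-e^{-n/200}$, so the path has at most $e^{n/200}\ln M$ of them. Since $e^{1/100}(r^2-1/4)<s^2$, together they remove volume at most $\omega_ns^n\ln M$.

An unbalanced node at which the path goes to child 0 removes at most $\omega_n(r^2-\theta^2)^{n/2}=p\,\omega_ns^n$. Over these nodes $\prod(1-p)\ge1/M$, so $\sum p\le\ln M$.

The total removed is at most $2\omega_ns^n\ln M$. As $s^2<1.551$, (4) follows. $\square$

Letting $\rho\to\infty$, we see that for large $n$ a packing of equal balls which is separable by successive cuts has density at most $2.4^{-n}$. Every saturated packing has density at least $2^{-n}$.

## 4 Constructive Results

We now build trees that nearly attain Theorem 3.5. We then compare them with axis-parallel trees and draw the consequences for generalization.

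### 4.1 Description of the construction

The construction adds one layer at a time. A layer is a decision list that cuts caps from a ball, and each cap holds a copy of a smaller tree. Capturing points by random directions is an idea from [14], and the layering resembles that of sparse superposition codes [13]. Here every retained point must also clear every slab on its path.

Let $L\ge100$ and put

$$\beta=\sqrt{1-e^{-2L/n}},\qquad \tau=\beta-\frac2{\sqrt n},\qquad k=\big\lfloor(1-\tau^2)^{-n/2}\big\rfloor.$$

Assume $\beta^2\le1/2$, and write $f(t)=-\ln(1-t^2)$, so that $f(\beta)=2L/n$. Then $L\le n\beta^2\le2L$. In particular $\tau>0$ and $k\le e^L$.

Let $r>0$ satisfy $y:=\beta+1/r<1$, and put $r^-=r\sqrt{1-y^2}$.

**Algorithm for one layer.** The input is a $D$-separable set $Q\subseteq B(0,r^-)$.

1. Choose a unit vector $w$ that makes $Q'=\{x\in Q:-2r/\sqrt n\le\langle w,x\rangle\le0\}$ as large as possible.
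2. Draw independent uniform rotations $O_1,\dots,O_k$. Put $w_i=O_iw$ and $Q_i=O_i(yrw+Q')$.
3. Delete from $Q_j$ every point $x$ with $\langle w_i,x\rangle>\tau r$ for some $i<j$.
4. Output the remaining points.

**Lemma 4.1** *$N(n,r,D+e^L)\ge e^{L-6\sqrt L}\,N(n,r^-,D)$.*

**Proof:** For a uniform unit vector $w$ and $x\in Q$ we have $E\langle w,x\rangle^2\le r^2/n$. By symmetry and Chebyshev's inequality, $x\in Q'$ with probability at least $3/8$. So step 1 gives $|Q'|\ge3|Q|/8$.

Every $x\in Q_i$ satisfies

$$\|x\|^2\le y^2r^2+(r^-)^2=r^2,\qquad \langle w_i,x\rangle\ge yr-2r/\sqrt n=\tau r+1.$$

After step 3, the test $\langle w_i,x\rangle>\tau r+1/2$ separates $Q_i$ from all later copies with margin $1/2$. Apply these tests in order, each followed by a copy of the tree for $Q$. This shows that the output is $(D+k)$-separable.

The cap of the unit sphere above height $\tau\le1/\sqrt2$ has normalized measure at most $(1-\tau^2)^{n/2}\le1/k$, because the cone joining it to the origin lies in a ball of radius $\sqrt{1-\tau^2}$. A point of $Q_j$ is therefore deleted with probability at most $(j-1)/k$. Some outcome retains at least $k|Q'|/2\ge3k|Q|/16$ points.

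Finally, $f'(\beta)\le4\beta$ and $f$ is convex, so $\frac n2f(\tau)\ge L-4\beta\sqrt n\ge L-4\sqrt{2L}$. Hence $3k/16\ge\frac3{32}e^{L-4\sqrt{2L}}\ge e^{L-6\sqrt L}$. $\square$

The function $g$ counts how many layers fit into a given radius.

**Lemma 4.2** *Let $0<\epsilon\le1/2$, $L\ge100$ and $\beta\le\sqrt\epsilon/2$. Put $\bar u=(1-\epsilon)\beta\rho$. Then*

$$\ln N\Big(n,\rho,\frac{ng(\bar u)}Le^L\Big)\ge\Big(1-\frac6{\sqrt L}\Big)\Big(ng(\bar u)-\frac{4L}\epsilon\Big).$$

**Proof:** Put $\Phi(r)=g((1-\epsilon)\beta r)$. We first show that

$$\Phi(r)-\Phi(r^-)\le L/n\qquad\text{whenever } r\ge2/\sqrt\epsilon. \tag{6}$$

In this range $y^2\le\epsilon$. Put $x=\beta r$, $x'=(1-\epsilon)x$ and $z=\beta/y=x/(1+x)$. We have $f(t)=\ln(1+t^2/(1-t^2))$, and $\ln(1+s)/s$ is decreasing in $s$. Therefore

$$\frac{f(\beta)}{f(y)}\ge\frac{z^2(1-y^2)}{1-z^2y^2}\ge\frac{z^2(1-\epsilon)}{1-\epsilon z^2}=\frac{(1-\epsilon)x^2}{1+2x+(1-\epsilon)x^2}\ge\Big(\frac{x'}{1+x'}\Big)^2.$$

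It follows that

$$\Phi(r)-\Phi(r^-)=\int_{x'\sqrt{1-y^2}}^{x'}\Big(\frac t{1+t}\Big)^2\frac{dt}t\le\Big(\frac{x'}{1+x'}\Big)^2\frac{f(y)}2\le\frac{f(\beta)}2=\frac Ln.$$

Let $J=\lceil ng(\bar u)/L-4/\epsilon\rceil$. The lemma is trivial unless $J\ge1$. Put $r_0=\rho$ and $r_{j+1}=r_j^-$. For $j<J$, induction using (6) gives

$$\frac{(\beta r_j)^2}2\ge\Phi(r_j)\ge g(\bar u)-\frac{jL}n>\frac{4L}{\epsilon n}\ge\frac{2\beta^2}\epsilon.$$

Thus $r_j>2/\sqrt\epsilon$, and the induction continues. Start from one point in the ball of radius $r_J$ and apply Lemma 4.1 $J$ times. Since $J\le ng(\bar u)/L$, the depth is as stated. $\square$

For very large radii we use a fixed radius for the layers and repeat the result periodically.

**Lemma 4.3** *There is an absolute constant $C$ such that, for all $r,\rho,a>0$,*

$$N\big(n,\rho,D+Cn\ln(2+\rho/\sqrt n)\big)\ge\Big(\frac a{a+1}\cdot\frac\rho{r+a\sqrt n/2}\Big)^nN(n,r,D).$$

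**Proof:** Take a largest $D$-separable set in $B(0,r)$. Averaging over centers in $B(0,r+a\sqrt n/2)$ gives an axis-parallel cube of side $a$ containing at least a fraction $a^n/(\omega_n(r+a\sqrt n/2)^n)$ of the set. Repeat the contents of this cube with period $a+1$ along every axis. By averaging again, some ball of radius $\rho$ contains the stated number of points. Move its center to the origin.

Along each axis the cubes project to intervals separated by gaps of length 1. Number the intervals consecutively, giving the index 0 to one nearest the origin. A coordinate $x_i$ then lies in an interval whose index has absolute value at most $2|x_i|$. Doubling followed by binary search finds this interval with $O(\ln(2+|x_i|))$ tests of margin $1/2$. By concavity, $O(n\ln(2+\rho/\sqrt n))$ tests identify the cube. Another $D$ tests identify the point. $\square$

### 4.2 Tree Sizes

Combining these lemmas with Theorem 3.5 gives the main result. Its last hypothesis keeps us away from the trivial limit $N\le2^h$.

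**Theorem 4.4** *For every $\epsilon\in(0,1)$ there is $A$ with the following property. If $\rho\ge A$, $A\le\lambda\le n/A$ and $nG(u)\le h/A$, then*

$$n\,G\Big(\frac{(1-\epsilon)u}e\Big)\le n\,g\big((1-\epsilon)u\big)\le\ln N(n,\rho,h)\le n\,G\big((1+\epsilon)u\big).$$

**Proof:** By (1) and Theorem 3.5, only the middle inequality remains. Consider any sequence of parameters satisfying the hypotheses with $A\to\infty$. It suffices to prove $\ln N\ge ng((1-o(1))u)$.

Suppose first that $u\le\lambda^2$. Apply Lemma 4.2 with $L=\lambda-1$ and with

$$\epsilon'=\max\{\lambda/n,\rho^{-2}\}^{1/2}\to0$$

in place of $\epsilon$. This is eventually permitted, since $\beta^2\le2\lambda/n\le2\epsilon'^2$. We have $\bar u=(1-o(1))u$.

The number $ng(\bar u)/L$ is at most $n\beta^2\rho^2/(2L)\le\rho^2$. It is also at most $n\ln(1+\lambda^2)/L\le n$. So the depth used is at most $de^L=h/e$.

The losses in Lemma 4.2, divided by $n$, are at most $6g(\bar u)/\sqrt L$ and $4\lambda/(\epsilon'n)$. The first is $o(\min\{1,u^2\})$ because $u\le\lambda^2$. So is the second, because $\lambda/n=u^2/(2\rho^2)\le\epsilon'^2\min\{1,u^2\}$. The absorption rule gives

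$$\ln N(n,\rho,h/e)\ge ng((1-o(1))u). \tag{7}$$

Now suppose that $u>\lambda^2$, and put $r=\rho\lambda^2/u=\lambda^{3/2}\sqrt{n/2}$. Replacing $\rho$ by $r$ leaves $\lambda$ unchanged and replaces $u$ by $\lambda^2$. Since $e^{g(t)}\sim t/e$ as $t\to\infty$, (7) gives $N(n,r,h/e)^{1/n}\ge(1-o(1))\lambda^2/e$.

Apply Lemma 4.3 with $a=\lambda$, so that $a\sqrt n=o(r)$. The additional depth is $O(nG(u))=o(h)$. Hence

$$N(n,\rho,h)^{1/n}\ge(1-o(1))\frac\rho r\cdot\frac{\lambda^2}e=(1-o(1))\frac ue,$$

which is the required bound. $\square$

As $u\to0$, both $g(u)$ and $G(u)$ are asymptotic to $u^2/2$. So if $\rho,\lambda\to\infty$ and $n\gg\rho^2\lambda$, then

$$\ln N\sim\frac{R^2}{4\gamma^2}\ln\frac{4\gamma^2h}{R^2}.$$

At a fixed margin the number of leaves is thus polynomial in the depth, of degree about $R^2/4\gamma^2$. The construction in Corollary 3.2 used $h$ dimensions to reach this exponent. Oblique splits need only slightly more than $\rho^2\ln h$.

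### 4.3 Comparison of oblique and axis-parallel trees

Let $N_{\mathrm{ax}}$ be the analogue of $N$ for axis-parallel trees of unlimited depth. Points in distinct leaves of such a tree differ by at least 1 in some coordinate, so the open unit cubes centered at them are disjoint. The uniform distribution on these cubes has differential entropy $\ln N_{\mathrm{ax}}$ and second moment at most $\rho^2+n/12$ about the center of the ball. The Gaussian maximizes entropy for a given second moment [9]. This gives the upper bound in

$$\omega_n\rho^n\le N_{\mathrm{ax}}\le\big(2\pi e(\rho^2/n+1/12)\big)^{n/2}.$$

The lower bound comes from a random translate of $\mathbb Z^n$. Since $\omega_n^{1/n}\sim\sqrt{2\pi e/n}$, Theorem 4.4 shows that, as $A\to\infty$ and $\rho^2/n\to\infty$,

$$\frac{1-o(1)}e\sqrt{\frac{\ln(h/n)}{\pi e}}\le\Big(\frac N{N_{\mathrm{ax}}}\Big)^{1/n}\le(1+o(1))\sqrt{\frac{\ln(h/n)}{\pi e}}.$$

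In this range, allowing oblique splits has the same effect on capacity as dividing the margin by a factor of order $\sqrt{\ln(h/n)}$. In particular, the optimality of the cubic arrangement in $\mathbb R^3$ [15, 5] does not persist in high dimension, and the depth determines by how much it fails.

### 4.4 Consequences for generalization

Let $V(n,\rho,h)$ be the largest size of a set in the ball on which every labeling is realized by a PDT of depth at most $h$ and margins at least $\gamma$. Different labelings may use different trees.

**Theorem 4.5** *For $\rho\ge1$ we have $N\le V=O(Nd\ln(2Nd))$, and $V=N$ when $h=\infty$. Theorems 3.6 and 4.4 hold with $V$ in place of $N$.*

**Proof:** Relabeling the leaves of one tree shows that $N\le V$.

Suppose that $m$ points are shattered, and center the ball at the origin. Each labeling is realized by a reduced tree with at most $N$ leaves. There are at most $8^N$ such skeletons with labeled leaves.

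Append the coordinate $R$ to every point. By the perceptron convergence theorem [18], the split at any node is reproduced by a signed sum of at most $4R^2/\gamma^2=16\rho^2$ of the augmented points. This leaves at most $(2m+1)^{16\rho^2}$ choices per node. There are also at most $(m+1)^{n+1}$ halfspace dichotomies of the sample. Hence $2^m\le8^N(2m+1)^{16dN}$, which gives the upper bound.

In a shattered set, any subset with at least two points has a nonconstant labeling, so it is split by an empty slab of width 1. Splitting recursively shows that the set is $\infty$-separable. Thus $V=N$ when $h=\infty$.

In the setting of Theorem 4.4, $\ln N\le h$ gives $\ln V-\ln N=O(\ln d+\lambda)$. This is $o(n\min\{1,u^2\})$ as $A\to\infty$, and the absorption rule applies. $\square$

Theorem 3.10 of [3] concerns a PDT with $K$ nodes and margins $\gamma_i$ that is consistent with $m$ random examples from a ball of radius $R$. With probability $1-\delta$ its error is

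$$O\Big(\frac1m\Big(\sum_i\frac{R^2}{\gamma_i^2}\log^2m+K\log m+\log\frac1\delta\Big)\Big).$$

For a reduced tree of depth at most $h$ and margins at least $\gamma$ we have $K<N$. Its error is therefore $O((N\rho^2\log^2m+\log(1/\delta))/m)$ without any pruning. Conversely, the lower bound of [11], applied to a shattered set, shows that every learner needs $\Omega(N/\epsilon)$ examples in the worst case to reach a small error $\epsilon$. So at constant confidence the sample complexity of this class is $N/\epsilon$, up to a factor $\rho^2$ and logarithmic factors.

## 5 Conclusions

The margins of a perceptron decision tree restrict its shape, and Theorem 3.1 says exactly how. Together with a depth limit they also restrict its size, and so give a guarantee without pruning. The guarantee is expensive: in high dimension the worst-case sample size grows roughly as $h^{R^2/4\gamma^2}$. Enlarging the margins lowers the degree of this polynomial, but does not remove the need to control size.

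Two constants remain undetermined. For large $u$, the bounds of Theorem 4.4 differ by a factor $e$ in the margin. At unlimited depth, we have not optimized the constant $2.4$ of Theorem 3.6. Both theorems are asymptotic, whereas Theorem 3.1, Corollary 3.2 and Lemma 3.4 apply at every size. All the results concern worst-case data, and we report no experiments on how closely real data approach them.
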